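# Counting what can be learnt: causal pieces and the tangent kernel of shallow excitatory spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dold and Petersen observed that a spiking neural network (SNN) trains better when its training data occupy many *causal pieces* at initialisation. We prove a two-sided law of this kind. It applies to single-spike networks with one hidden layer, weights in a fixed positive interval and rising postsynaptic potentials, trained with exact gradients in the infinite-width (tangent kernel) limit.

Let $N(t)$ be the effective number of directions in label space that are learnt by time $t$. A *snapshot* is the set of hidden neurons that have fired when an input spike arrives or the trial ends, so that a causal piece is a tuple of snapshots. For independent log-concave weights, $N(t)$ equals, up to powers of $\log t$, the largest expected number of snapshots that $m$ samples produce in an untrained network of $n$ neurons, over all $nm\le t$. The constants depend on the neuron model and the input dimension, but **neither on the data distribution nor on the initialisation**.

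The number of causal pieces gives the same upper bound. It gives the same lower bound after a time polynomial in $t$ and the inverse weight variance, and some such delay is necessary. For data with a density, we determine the growth exponent of $N(t)$ for each of these initialisations. The law also holds for hidden-layer training of shallow ReLU networks, with linear pieces in place of snapshots.

## 1 Introduction

SNNs in which each neuron fires at most once can be trained by differentiating their spike times [1, 2]. The outcome depends strongly on the initial weights. Dold and Petersen [3] proposed to assess an initialisation by counting the causal pieces that contain training samples, where a causal piece is a set of inputs whose spikes are produced by the same subnetwork. In their simulations, this count predicted the accuracy after training, and networks that started with few pieces seldom caught up.

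The available theory concerns what a network can represent. The number of pieces limits approximation [3], its maximum has been bounded for several neuron models [4, 5], and excitatory networks have approximation and generalisation guarantees [6]. These results do not relate a count made before training to the progress of gradient descent. For ReLU networks, linear pieces have been counted at initialisation [7] and used alongside the tangent kernel as a heuristic for architecture search [8]. We know of no two-sided relation between the count and the spectrum there either.

We prove such a relation for wide, shallow, excitatory SNNs. Up to logarithmic factors,

$$
\text{directions learnt by time } t\;\approx\;\max_{nm\le t}\ \mathbb E\big[\text{snapshots of } m \text{ samples in } n \text{ untrained neurons}\big].
$$

The right-hand side involves only the order of spikes. The product $nm$ appears because the gradient of a spike time jumps at the boundary of a causal piece. A fraction $1/m$ of the data that is separated from its neighbours by a fraction $1/n$ of the neurons should therefore contribute an eigenvalue of order $1/(nm)$. The main difficulty is to show that these contributions are essentially independent, however the data are arranged.

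The infinite-width limit is that of [9, 10]; a version for surrogate gradients was developed in [11]. For ReLU networks with standard Gaussian weights, the decay of the spectrum is known for uniform data on the sphere [12] and for regular densities on general domains [13]. The smallest eigenvalue has been bounded through the separation of the data [14]. Our estimate holds for arbitrary data distributions and is uniform over initialisations, which is what comparing two initialisations requires. The proof adapts three classical tools: adaptive partitions [15], cap coverings of convex bodies [16], and ridgelets [17].

Section 2 fixes the model and the counts, and Section 3 states the results. All proofs are in the Appendix.

## 2 Methods

Fix an input dimension $d\ge2$, a trial length $T>0$, a threshold $\vartheta>0$ and weight bounds $0<w_-<w_+$. Input spike times lie in $\mathbb X=[0,T]^d$ and initial weight vectors in $\mathbb W=[w_-,w_+]^d$.

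The postsynaptic potential $\kappa$ is continuous and vanishes on $(-\infty,0]$. On $[0,T]$, it agrees with a function that is analytic near $[0,T]$ and has positive derivative. This includes:

- the nLIF model of [3], $\kappa(s)=1-e^{-s/\tau_{\rm s}}$;
- the linear model of [4, 6], $\kappa(s)=s$;
- leaky integrate-and-fire neurons whose postsynaptic potential peaks later than $T$.

> **Definition 1 (Neuron).** Let $k(s,x)=(\kappa(s-x_j))_{j\le d}$. The spike time $\tau(x,w)$ is the solution $s\in[0,T]$ of $\langle w,k(s,x)\rangle=\vartheta$. If there is none, the neuron is silent and $\tau=\infty$. The causal set is $\mathcal C=\{j:x_j<\tau\}$ for a neuron that fires, and is empty otherwise. The output is $h=\min(\tau,T)$.

The exact gradient is
$$
\nabla_wh=-\frac{k(\tau,x)}{\sum_{j\in\mathcal C}w_j\kappa'(\tau-x_j)}
$$
for a neuron that fires, and zero for a silent one.

An *initialisation* is a probability density $q$ on $\mathbb W$. We call it *log-concave* if it is a product of one-dimensional log-concave densities. Examples are uniform weights on any subinterval, as in the positive-weight experiments of [3], and truncated Gaussians of any mean and variance. A *data distribution* is any Borel probability measure $\mu$ on $\mathbb X$, such as the uniform distribution on a training set.

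> **Definition 2 (Pieces and snapshots).** Draw $w_1,\dots,w_n\sim q$ and $m$ samples from $\mu$, all independently. Two samples lie in the same *causal piece* if every neuron has the same causal set for both. The *snapshots* of a sample $x$ are the sets
> $$\{i:\tau(x,w_i)\le s\},\qquad s\in\{x_1,\dots,x_d,T\}.$$
> Let $p(n,m)$ be the expected number of occupied pieces, and let $r(n,m)$ be the expected number of distinct snapshots among all samples. Put
> $$P(t)=\max_{nm\le t}p(n,m),\qquad R(t)=\max_{nm\le t}r(n,m).$$

The snapshot at $T$ consists of the neurons with non-empty causal set. The snapshot at $x_j$ consists of those among them whose causal set omits $j$. Thus a piece and its tuple of snapshots determine each other, and
$$1\le r(n,m)\le(d+1)\,p(n,m).\tag{1}$$

> **Definition 3 (Learnt directions).** Let $\Phi=(h,\nabla_wh)$. The tangent kernel is $K(x,x')=\mathbb E_{w\sim q}\langle\Phi(x,w),\Phi(x',w)\rangle$. If $\lambda_1,\lambda_2,\dots$ are its eigenvalues on $L^2(\mu)$, we set
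> $$N(t)=\sum_i\min(1,t\lambda_i).$$

To connect $N$ with training, consider the network
$$f(x)=(2\bar n)^{-1/2}\sum_{i=1}^{2\bar n}a_ih(x,w_i).$$
For $i\le\bar n$, draw $w_i\sim q$ independently and set $w_{\bar n+i}=w_i$ and $a_i=1=-a_{\bar n+i}$, so that initially $f=0$. Train all parameters by gradient descent on $\frac1{2M}\sum_{j\le M}(f(x^j)-y_j)^2$, with step size $0<\eta\le1/\sup|\Phi|^2$.

> **Proposition 1 (Labels fitted).** Let $\mu$ be uniform on $x^1,\dots,x^M$, and let the labels be independent uniform signs. The network $f_S$ after $S$ steps satisfies
> $$\tfrac12N(\eta S)\le\lim_{\bar n\to\infty}\mathbb E\Big[M-\sum_j(f_S(x^j)-y_j)^2\Big]\le2N(\eta S).$$

In this sense, $N(t)$ is the number of random labels fitted by time $t$. Unless stated otherwise, the constants $c,C>0$ below depend only on $d,T,\vartheta,\kappa,w_-,w_+$.

## 3 Results

### 3.1 Snapshots at initialisation determine how much is learnt

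> **Theorem 1 (Counting law).** For every log-concave initialisation, every data distribution and every $t\ge3$,
> $$c\,(\ln t)^{-d}R(t)\le N(t)\le C(\ln t)^{d+2}R(t).$$
> The upper bound holds for every initialisation.

The proof occupies Appendices A.2.2 to A.2.5. The data may be discrete, clustered or concentrated on a fractal, and input spikes may coincide. The weight variance may be arbitrarily small, and most neurons may be silent.

The uniformity of the constants justifies selecting initialisations by counting. Within any family of log-concave initialisations, one that maximises $R(t)$ also maximises $N(t)$ up to a factor $C(\ln t)^{2d+2}$.

### 3.2 Causal pieces measure what is learnt in polynomial time

We now return to the statistic of [3].

> **Theorem 2 (Causal pieces).** Let $q$ be log-concave, with every weight having variance at least $\sigma^2>0$. For every data distribution and every $t\ge3$, with $t'=t^8(w_+/\sigma)^2$,
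> $$N(t)\le C(\ln t)^{d+2}P(t),\qquad N(t')\ge c\,(\ln t')^{-d}P(t).$$

Both parts of the empirical observation have a counterpart here. If the data occupy at most $p_0$ pieces at every width, then learning $N\ge Cp_0$ directions takes time at least $\exp(c(N/p_0)^{1/(d+2)})$. Conversely, suppose that $n$ random neurons split a training set of size $M$ into $p_0$ pieces on average. Then $p(n,M)\ge p_0/2$, so up to logarithmic factors, $p_0$ labels are fitted in time polynomial in $n$, $M$ and $1/\sigma$.

Pieces cannot replace snapshots in Theorem 1, and $\sigma$ cannot be dropped from Theorem 2.

> **Proposition 2 (Pieces can overestimate learning).** Let $d\ge3$ and $w_+\kappa(T)>\vartheta$. For every sufficiently large integer $g$ and every $t_1\ge3$, there are a finite training set and an initialisation with i.i.d. uniform weights such that
> $$P(g^{d+1})\ge c\,g^{d-1},\qquad N(t_1)\le C\,g\,(\ln t_1)^{d+2}.$$

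The reason is that a few snapshots can be combined into many pieces, whereas their contributions to the gradient only add up.

### 3.3 The initialisation selects the learning exponent

Sort the inputs as $x_{(1)}\le\dots\le x_{(d)}$ and put $x_{(d+1)}=T$. Call $l\in\{1,\dots,d\}$ *contested* if
$$0<q\{w:\tau(x,w)\le x_{(l+1)}\}<1$$
on a set of inputs of positive $\mu$-measure. For such inputs, the first $l$ spikes make some neurons, but not all, fire by the next event.

> **Theorem 3 (Learning exponent).** Let $q$ be log-concave and let $\mu$ have a density. Let $\ell$ be the largest contested index, or $0$ if there is none. Then for $t\ge3$,
> $$c_{q,\mu}(\ln t)^{-d}\,t^{\ell/(\ell+1)}\le N(t)\le C(\ln t)^{d+2}\,t^{\ell/(\ell+1)},$$
> where $c_{q,\mu}>0$ may also depend on $q$ and $\mu$.

Weights that are too weak leave every neuron silent and give $\ell=0$. Weights so strong that every neuron fires after a few inputs also give a small exponent. The largest exponent, $d/(d+1)$, occurs exactly when a positive fraction of the data makes some neurons fire and leaves others silent.

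### 3.4 The same law holds for linear pieces

Consider ReLU neurons $\max(0,\langle w,x\rangle)$ on inputs $x\in\mathbb R^d$ with $|x|\le2$ and bias coordinate $x_d=1$. When the hidden layer is trained, the tangent kernel is
$$K(x,x')=\langle x,x'\rangle\;q\{w:\langle w,x\rangle\ge0,\ \langle w,x'\rangle\ge0\}.$$
Let $p(n,m)$ now be the expected number of activation patterns of $m$ samples in $n$ neurons. Define $N$ and $P$ as before.

> **Theorem 4 (ReLU networks).** For every product $q$ of log-concave densities on $\mathbb R^d$, every data distribution and every $t\ge3$,
> $$c\,(\ln t)^{-d}P(t)\le1+N(t)\le C(\ln t)^2P(t),$$
> with constants depending only on $d$.

This includes independent Gaussian weights and biases of arbitrary means and variances.

## 4 Discussion

In the regime studied here, the order of spikes in untrained networks determines the learning curve on random labels, up to logarithmic factors. The results support the proposal of [3] and suggest two refinements. One should count snapshots, which are available whenever pieces are. One should also count at several widths, subsampling the data so that width times sample size matches the training time.

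The quantity $N(t)$ is within a factor two of the effective dimension $\sum_i\lambda_i/(\lambda_i+1/t)$, which controls the variance term in risk bounds for kernel ridge regression [18]. A large count therefore also signals a large capacity to fit noise, and it does not by itself guarantee a small test error.

| | Scope |
|---|---|
| **Networks** | One excitatory hidden layer with rising postsynaptic potentials and a linear readout; shallow ReLU networks with a trained hidden layer. |
| **Training** | Gradient descent in the tangent kernel limit. The counts are taken in finite networks drawn from the same initialisation. |
| **Uniformity** | All data distributions and all log-concave initialisations, at fixed input dimension. |
| **Not proved** | Extensions to inhibition, depth or feature learning; accuracy on a given task; optimal powers of $\ln t$. |

In particular, the correlation experiments of [3] use signed weights and finite widths, and so lie outside our assumptions. Our constants also deteriorate quickly with $d$. Whether a counting law holds with polynomial dependence on the dimension remains open.

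## A Technical appendices

Throughout, $t\ge3$, $L=\ln t$, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. We write $q$ both for a density and for its measure. If $x\mapsto H(x)$ is a measurable family of closed half-spaces, possibly empty, then $r_H(n,m)$ denotes the expected number of distinct sets $\{i\le n:w_i\in H(x)\}$ among $m$ samples.

### A.1 Methods

#### A.1.1 Effective dimension

Let $G\in L^2(\mu\otimes q)$ be scalar- or vector-valued, with $\mu$ a finite measure. Its rank is the least number of terms in a representation $\sum_i\alpha_i(x)\beta_i(w)$ with scalar $\alpha_i$. If $\varsigma_i$ are the singular values of its integral operator, the Eckart–Young theorem gives
$$\mathcal N_t(G):=\sum_i\min(1,t\varsigma_i^2)=\min_{G_0}\big(\operatorname{rank}G_0+t\|G-G_0\|_{L^2(\mu\otimes q)}^2\big).\tag{2}$$
In particular, $N(t)=\mathcal N_t(\Phi)$. The following properties are immediate from (2).

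- **(N1)** Decreasing $\mu$ does not increase $\mathcal N_t$. Also, $\mathcal N_{at}\le a\,\mathcal N_t$ for $a\ge1$.
- **(N2)** $\mathcal N_t(G+G')\le2\mathcal N_t(G)+2\mathcal N_t(G')$.
- **(N3)** For a pointwise product or inner product, $\mathcal N_t(G'G)\le\max(\operatorname{rank}G',\sup|G'|^2)\,\mathcal N_t(G)$.

#### A.1.2 Two standard facts

**(F1)** [19] Consider a measurable class of sets of VC dimension $V\ge1$. With probability at least $1-\gamma$, a sample of $n$ independent points meets every member of measure greater than $C(V\ln(2n)+\ln(1/\gamma))/n$. We apply this to symmetric differences of half-spaces, for which $V$ is bounded in terms of $d$.

**(F2)** [20, Section 5] A log-concave density $f$ on $\mathbb R^d$ with mean zero and identity covariance satisfies $c\mathbf 1_{B_c}\le f\le C$, with constants depending only on $d$. Marginals of log-concave densities are log-concave.

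We use two consequences of (F2). First, the convex set $\{f\ge c/e\}$ contains $B_c$ and has bounded volume, so it lies in a ball $B_C$. Log-concavity along rays then gives $f(\xi)\le Ce^{-c|\xi|}$. Second, if independent log-concave weights have variances at least $\sigma^2$, then a slab of width $b$ has mass at most $Cb/\sigma$.

#### A.1.3 Causal pieces in weight space

For $0\le l\le d$, put
$$k_l(x)=k(x_{(l+1)},x),\qquad H_l(x)=\{w:\langle w,k_l(x)\rangle\ge\vartheta\}.$$
Then $H_0=\emptyset$. After the first input, the potential rises with slope at least $c$. Hence $h$ is Lipschitz in $w$, and within $\mathbb W$ we have $H_l=\{\tau\le x_{(l+1)}\}$. These sets are nested and cut out the snapshots, so
$$\max_l r_{H_l}\le r\le1+\sum_{l=1}^dr_{H_l}.\tag{3}$$
The slope is also bounded above. Thus $h\ge c$, which gives $N(t)\ge\min(1,\sum_i\lambda_i)\ge c$.

Split $\mathbb X$ into $d!$ *chambers* according to the order of the inputs, breaking ties by index. In a given chamber, relabel so that $x_1\le\dots\le x_d\le x_{d+1}=T$. On $H_l\setminus H_{l-1}$ the causal set is $\{1,\dots,l\}$, and outside $H_d$ it is empty.

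Let $\Omega_l$ be the compact set of pairs $(x,w)$ with $x$ in the closed chamber, $w\in\mathbb W$ and $x_l\le\tau\le x_{l+1}$. On $\Omega_l$, the spike time is continuous and solves $\sum_{j\le l}w_j\kappa(\tau-x_j)=\vartheta$. The derivative of this equation in $\tau$ is
$$D_l=\sum_{j\le l}w_j\kappa'(\tau-x_j)\in[c,C].$$
By the implicit function theorem, $\tau$, $D_l$ and $\Phi_l=(\tau,-k(\tau,x)/D_l)$ are locally restrictions to $\Omega_l$ of analytic functions of $(x,w)$. Moreover,
$$\Phi=\sum_{l=1}^d\Phi_l\,(\mathbf 1_{H_l}-\mathbf 1_{H_{l-1}})+(T,0)(1-\mathbf 1_{H_d}).\tag{4}$$

**Lemma 1 (The radial gradient has positive jumps).** *On $\mathbb X\times\mathbb W$, the function $F=-\langle w,\nabla_wh\rangle/\vartheta$ has the form*
$$F(x,w)=\sum_{l=1}^da_l(x,w)\mathbf 1_{H_l(x)}(w),$$
*where $\|a_l(x,\cdot)\|_{C^{d+1}(\mathbb R^d)}\le C$, and $a_l(x,\cdot)\ge c$ on $\partial H_l(x)\cap\mathbb W$.*

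*Proof.* We have $F=1/D_l$ on $H_l\setminus H_{l-1}$, and $F=0$ outside $H_d$. Using a partition of unity, extend $1/D_l$ from $\Omega_l$ to $F_l\in C_c^\infty(\mathbb R^{2d})$. Set $F_{d+1}=0$ and $a_l=F_l-F_{l+1}$. Summation by parts gives the representation.

On $\partial H_l\cap\mathbb W$ we have $\tau=x_{l+1}$. For $l<d$, such a point lies in $\Omega_l\cap\Omega_{l+1}$, so
$$a_l=\frac1{D_l}-\frac1{D_l+w_{l+1}\kappa'(0)}\ge c.$$
For $l=d$ we have $a_d=1/D_d\ge c$. ∎

### A.2 Mathematical proofs

#### A.2.1 Proof of Proposition 1

This is the usual linearisation argument [9, 10]. Fix $S$ and the data, and apply A.1.3 to a slightly larger weight box.

Since $h$ is bounded and Lipschitz and $f_0=0$, displacements of order $\bar n^{-1/2}$ keep the outputs bounded. Bounded outputs in turn produce updates of order $\bar n^{-1/2}$. By induction, both bounds hold deterministically for $S$ steps when $\bar n$ is large.

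Almost surely, all but $o(\bar n)$ neurons start farther than $\bar n^{-1/4}$ from every hyperplane $\partial H_l(x^j)$. These neurons keep their causal sets. Let $e_j=y_j-f(x^j)$ be the current residuals. By Taylor's theorem, such a neuron with initial weight $w$ changes $f(x^i)$ in one step by
$$\frac{\eta}{2\bar nM}\sum_j\langle\Phi(x^i,w),\Phi(x^j,w)\rangle e_j+O(\bar n^{-3/2}).$$
Every other neuron contributes $O(1/\bar n)$.

By the law of large numbers, the final residual tends to $(I-\eta\mathbf K)^Sy$, where $\mathbf K_{ij}=K(x^i,x^j)/M$. By bounded convergence, the limit in the proposition is $\sum_i[1-(1-\eta\lambda_i)^{2S}]$. Since $0\le\eta\lambda_i\le1$, each term lies between one half and two times $\min(1,\eta S\lambda_i)$. ∎

#### A.2.2 Proof of the upper bound in Theorem 1

**Lemma 2.** *For any $q$, $\mu$ and family of half-spaces $H$,*
$$\mathcal N_t(\mathbf 1_H)\le CL^2\max_{nm\le t}r_H(n,m).$$

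*Proof.* By (N1), we may round $t$ down to a power of two. Draw $w_1,\dots,w_t\sim q$. For $n=1,2,4,\dots,t$, let $\mathcal P_n$ partition the inputs according to the set $\{i\le n:w_i\in H(x)\}$, and put
$$Z_n=\sum_{Q\in\mathcal P_n}\min\big(1,\tfrac tn\mu(Q)\big).$$
Since $1-(1-a)^m\ge\frac12\min(1,ma)$, we have $\mathbb EZ_n\le2r_H(n,t/n)$.

By Markov's inequality and (F1), we can fix a draw with two properties:

- $\sum_nZ_n\le CL\max_{nm\le t}r_H(n,m)$;
- $q(H(x)\triangle H(x'))\le CL/n$ whenever $x$ and $x'$ share a cell of $\mathcal P_n$.

Call $Q\in\mathcal P_n$ *heavy* if $\mu(Q)>n/t$, and choose a representative of every heavy cell. No cell of $\mathcal P_t$ is heavy. Let $n(x)$ be the first level at which the cell of $x$ is not heavy.

If $n(x)=1$, set $G_0(x,\cdot)=0$. Otherwise, set $G_0(x,\cdot)=\mathbf 1_{H(x')}$, where $x'$ represents the cell of $x$ in $\mathcal P_{n(x)/2}$. The rank of $G_0$ is at most the number of heavy cells, hence at most $\sum_nZ_n$. Its error satisfies
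$$t\|\mathbf 1_H-G_0\|^2\le CL\int\frac t{n(x)}\,d\mu\le CL\sum_nZ_n.$$
The claim follows from (2). ∎

Now cover $\Omega_l$ by finitely many disjoint half-open cubes in $\mathbb R^{2d}$. Take them so small that on each, $\Phi_l$ is given by a geometrically convergent power series. Truncation at degree $CL$ gives error at most $1/t$.

The indicator of a cube has rank one, and there are at most $CL^d$ monomials in $x$ of degree at most $CL$. So the approximant is bounded and has rank at most $CL^d$. Insert it into (4), chamber by chamber. By (N2), (N3), Lemma 2 and (3),
$$N(t)\le CL^d\Big(1+\sum_l\mathcal N_t(\mathbf 1_{H_l})\Big)\le CL^{d+2}R(t).\qquad∎$$

#### A.2.3 Charts for half-spaces

The next lemma is what makes the lower bound uniform in $q$. It is a cap covering in the spirit of [16]. For an affine bijection $A$, write $q_A(\xi)=|\det A|\,q(A\xi)$ for the density in the coordinates $w=A\xi$.

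**Lemma 3.** *Let $q$ be a product of log-concave densities on $\mathbb R^d$. The following hold with constants depending only on $d$.*

*(a) Let $H$ be a closed half-space of mass $v\in(0,\frac12]$, and let $H^*\supset H$ be the parallel closed half-space of mass $\frac32v$. There is an affine bijection $A=A_H$ such that $A(0)\in\partial H$, $A(B_2)\subset H^*$, and*
$$q_A\ge cv\ \text{ on }B_2,\qquad q_A(\xi)\le Cve^{-c|\xi|}\ \text{ on }A^{-1}H^*.$$

*(b) There are at most $CL^d$ pairs $(A,v)$, called charts, each with $q_A\ge cv$ on $B_2$, such that every closed half-space $H$ of mass in $[1/t,\frac12]$ has a chart satisfying*
$$A^{-1}\partial H\cap B_{1/4}\ne\emptyset,\qquad q_A(\xi)\le Cve^{-c|\xi|}\ \text{ on the interior of }A^{-1}H.\tag{5}$$

*Proof.* (a) Condition $q$ on $H^*$. Choose coordinates in which the conditional density $f$ has mean zero and identity covariance. By (F2), for a small constant $c'$, the convex set $D=\{f\ge c'\}$ has mass above $0.9$ and satisfies $B_c\subset D\subset B_C$.

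For a small constant $\epsilon$, the set $(1-\epsilon)D$ has mass above $0.8$. The two sides of $\partial H$ have masses $\frac23$ and $\frac13$, so this convex set contains a point $\xi_0\in\partial H$. By convexity, $\xi_0+\epsilon B_c\subset D$. Translate and rescale this ball to $B_2$. Both bounds now follow from those on $f$.

(b) Suppose that $A_H(B_1)$ and $A_{H'}(B_1)$ share a point $z$. We first show that the two coordinate systems are comparable.

Let $M,M'$ be their linear parts, and let $e$ be a unit vector. Both points $z\pm M'e$ lie in $A_{H'}(B_2)$, where $q\ge c\,q(z)$ by (a). Since $z\in H^*$, one of the two points lies in $H^*$. The decay bound in (a), together with $q_{A_H}(A_H^{-1}z)\ge c\,q(H)$, forces its $A_H$-coordinates to be bounded. Hence $\|M^{-1}M'\|\le C$, and by symmetry $\|M'^{-1}M\|\le C$. The masses $q(H)\asymp q(z)|\det M|$ and $q(H')\asymp q(z)|\det M'|$ are then comparable as well.

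Fix a small constant $\epsilon_0$. Choose a maximal family of half-spaces $H^\alpha$, of masses $v_\alpha\in[1/t,\frac12]$, for which the sets $E_\alpha=A_{H^\alpha}(B_{\epsilon_0})$ are disjoint. The family is finite because $q(E_\alpha)\ge cv_\alpha$.

For any $H$ of mass in $[1/t,\frac12]$, the set $A_H(B_{\epsilon_0})$ meets some $E_\alpha$. By comparability, $|A_{H^\alpha}^{-1}A_H(0)|\le(1+C)\epsilon_0\le\frac14$, and the decay bound transfers to the chart $(A_{H^\alpha},v_\alpha)$. This proves (5).

It remains to count the charts. Let $Q_j$ be the distribution function of the $j$-th weight, and put
$$U(w)=\prod_j\min\big(Q_j(w_j),1-Q_j(w_j)\big).$$
A closed half-space containing $w$ contains an orthant with vertex $w$, so by independence its mass is at least $U(w)$. Thus $U\le\frac32v_\alpha$ on $E_\alpha$, which gives $\int_{E_\alpha}\min(t,1/U)\,dq\ge c$. The number of charts is therefore at most
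$$C\int\min(t,1/U)\,dq\le C\Big(2\int_0^{1/2}\min(t,1/u)\,du\Big)^d\le CL^d.\qquad∎$$

#### A.2.4 Test functions that detect one boundary

For $\pi=(\omega,b)\in S^{d-1}\times\mathbb R$, let $H_\pi=\{\xi:\langle\omega,\xi\rangle\ge b\}$. We compare boundaries by
$$\Delta(\pi,\pi')=\min(1,|\pi-\pi'|,|\pi+\pi'|).$$
Fix $\chi\in C_c^\infty((-1,1))$ with $\chi^{(d)}(0)=-1$, and set $\psi=\chi^{(d+1)}$. Then $\int_0^\infty\psi=1$. Fix a smooth $\phi\ge0$ that is supported in $B_1$ and equals $1$ on $B_{1/2}$. For $|b|\le\frac14$ and $0<s\le1$, define the ridgelet
$$\Psi_\pi(\xi)=\frac1s\,\psi\Big(\frac{\langle\omega,\xi\rangle-b}s\Big)\phi(\xi).$$

**Lemma 4.** *Let $\|a\|_{C^{d+1}(B_2)}\le C$ and $I=\int_{H_{\pi'}}a\Psi_\pi\,d\xi$.*

*(a) We have $|I|\le C(1+\Delta(\pi,\pi')/s)^{-d-1}$.*

*(b) If $a\ge c$ on $\partial H_{\pi'}\cap B_2$, there are constants $c_1,c_2>0$ such that $I\ge c_2$ whenever $s\le c_1$ and $|\pi-\pi'|\le c_1s$.*

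*Proof.* (a) Clearly $|I|\le C$, so assume $s\le\Delta/10$. Let $V(y)$ be the integral of $a\phi\mathbf 1_{H_{\pi'}}$ over the hyperplane $\langle\omega,\xi\rangle=b+y$. Then $I=\int\psi(y)V(sy)\,dy$. After $d+1$ integrations by parts, it suffices to prove $|V^{(d+1)}|\le C\Delta^{-d-1}$ on $(-s,s)$.

Write $\omega'=\gamma\omega+\beta e$, with $e\perp\omega$ a unit vector and $\beta\ge0$.

If $\beta\ge\Delta/10$, the indicator restricts the integral to $\langle e,\xi\rangle\ge(b'-\gamma(b+y))/\beta$. This limit is affine in $y$, with slope at most $10/\Delta$ in absolute value. The bound follows by differentiation.

If $\beta<\Delta/10$, then for one choice of sign, $|\omega\mp\omega'|\le\Delta/5$ and hence $|b\mp b'|\ge4\Delta/5$. So $\partial H_{\pi'}$ misses the convex set $\{\xi\in B_1:|\langle\omega,\xi\rangle-b|\le s\}$. The indicator is constant there, and $|V^{(d+1)}|\le C$.

(b) The set $(H_\pi\triangle H_{\pi'})\cap B_1$ has volume at most $Cc_1s$, and $|\Psi_\pi|\le C/s$. Therefore
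$$I=\int_{H_\pi}a\Psi_\pi+O(c_1)=\int_{\partial H_\pi}a\phi+O(s+c_1).$$
Every point of $\partial H_\pi\cap B_1$ is within $2c_1s$ of $\partial H_{\pi'}\cap B_2$. Thus $a\ge c/2$ there when $c_1$ is small, and the claim follows. ∎

#### A.2.5 Proof of the lower bound in Theorem 1

**Lemma 5.** *Let $q$ be a product of log-concave densities. Suppose that $F=\sum_{l=1}^Ja_l\mathbf 1_{H_l}$ on $\{q>0\}$, where $J\le d$ and, for every $x$:*

1. *the half-spaces $H_l(x)$ are nested within $\{q>0\}$;*
2. *$a_l(x,\cdot)\ge c$ on $\partial H_l(x)\cap\{q>0\}$;*
3. *$\|a_l(x,A\,\cdot)\|_{C^{d+1}(B_2)}\le C$ for every affine $A$ with $A(B_2)\subset\{q>0\}$.*

*Then $r_{H_l}(n,m)\le CL^d(1+\mathcal N_t(F))$ for all $l$ and all $nm\le t$.*

*Proof.* Fix $l$, $n$ and $m$. Call $\{i:w_i\in H_l(x)\}$ the *trace* of $x$. The *small side* of $x$ is $H_l(x)$ if this has mass at most $\frac12$, and the opposite closed half-space otherwise. Almost surely, no neuron lies on the boundary belonging to one of the $m$ samples.

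*Step 1: reduction to one chart.* Consider first the samples whose small side has mass below $1/t$. In expectation, they produce at most $nm/t\le1$ traces other than the empty and the full set.

Divide the other inputs into at most $CL^d$ classes, according to which side is small and to a chart satisfying (5) for that side. The conditions in (5) are closed, so the classes can be taken to be Borel. It suffices to bound the expected number of traces from one class by $C(1+\mathcal N_t(F))$.

Work in the chart $(A,v)$ of this class. Let $\pi_{l'}(x)$ be the parameter of $H_{l'}(x)$ in these coordinates, omitting empty half-spaces.

*Step 2: reduction to one scale.* Let $\Lambda\ge2$ be a constant, fixed in Step 4, and set
$$s_0=\Lambda^{-2J-2}\min\Big(1,\frac1{nv}\Big),\qquad s_j=\Lambda^{2j}s_0,\qquad m'=m\min(1,nv).$$
Let $\Pi$ be a maximal $s_0$-separated subset of $S^{d-1}\times[-\frac14,\frac14]$. Assign each input of the class to a point $\pi\in\Pi$ with $|\pi-\pi_l(x)|\le s_0$.

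The $J$ intervals $(s_j/\Lambda,\Lambda s_j]$, $1\le j\le J$, are disjoint, and $\Delta(\pi,\pi_l(x))$ lies in none of them. There are at most $J-1$ other half-spaces. Hence for some $j$,
$$\Delta(\pi,\pi_{l'}(x))\notin(s_j/\Lambda,\Lambda s_j]\quad\text{for all }l'.\tag{6}$$
Split the class into $J$ subclasses according to the first such $j$, and fix one of them. Write $s=s_j$, let $X_\pi$ be the set of its inputs assigned to $\pi$, and put
$$\Sigma=\sum_{\pi\in\Pi}\min(1,m'\mu(X_\pi)).$$

*Step 3: the subclass produces at most $1+C\Sigma$ traces in expectation.* Let $\pi=(\omega,b)$. A neuron on which the traces of two samples in $X_\pi$ differ lies in the interior of the small side of one of them. By (5), it lies in
$$Y=\{\xi:\ |\langle\omega,\xi\rangle-b|\le s_0(1+|\xi|),\ \ q_A(\xi)\le Cve^{-c|\xi|}\}.$$
This set has mass at most $Cvs_0\le C/n$. If it contains $\nu$ neurons, then $X_\pi$ produces at most $2^\nu$ traces, and $\mathbb E2^\nu\le(1+C/n)^n\le C$.

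By (5), each small side also has mass at most $Cv$. So in expectation, at most $Cm'\mu(X_\pi)$ samples in $X_\pi$ have a neuron in their small side. All samples of the class without such a neuron share one trace. Taking the smaller of the two bounds for each $\pi$ gives $1+C\Sigma$.

*Step 4: each $X_\pi$ has its own detector.* Put
$$f_\pi=\Psi_\pi/q_A,\qquad G_\pi(x)=\int F(x,A\xi)\Psi_\pi(\xi)\,d\xi.$$
Thus $G_\pi$ is the image of $f_\pi\in L^2(q_A)$ under the integral operator of $F$. We claim that
$$G_\pi\ge c\ \text{ on }X_\pi,\qquad\sum_\pi G_\pi(x)^2\le C\ \text{ for all }x,\qquad\|f_\pi\|^2\le Ct/m'.\tag{7}$$

Let $x\in X_\pi$. By (6), each of its boundaries is either near to $\pi$, with $\Delta\le s/\Lambda$, or far from it, with $\Delta>\Lambda s$. The $l$-th boundary is near.

A near boundary cannot have the opposite orientation. Otherwise we would have $\omega\in H_l\setminus H_{l'}$ and $-\omega\in H_{l'}\setminus H_l$ in chart coordinates, which contradicts nestedness. So if $\Lambda\ge1/c_1$, each near boundary contributes at least $c_2$ to $G_\pi(x)$, by Lemma 4(b).

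By Lemma 4(a), the far boundaries contribute at most $CJ\Lambda^{-d-1}$ in absolute value, with $C$ independent of $\Lambda$. Fix $\Lambda$ so that this is at most $c_2/2$. This proves the first claim.

The parameter space has dimension $d$. Hence for any $\pi'$ and $s_0\le\rho\le1$, at most $C(\rho/s_0)^d$ points of $\Pi$ satisfy $\Delta(\pi,\pi')\le\rho$. Since $s\le Cs_0$, summing Lemma 4(a) over dyadic values of $\rho$ gives $\sum_\pi|G_\pi(x)|\le C$. This proves the second claim.

Finally, $q_A\ge cv$ on $B_1$. Therefore $\|f_\pi\|^2\le C/(vs)\le Cn/\min(1,nv)\le Ct/m'$.

*Step 5: $\mathcal N_t(F)\ge c\Sigma$.* Scale $\mu$ down on each $X_\pi$ to mass $\mu_\pi=\min(\mu(X_\pi),1/m')$, and set it to zero elsewhere. The resulting measure $\mu'\le\mu$ has total mass $\Sigma/m'$.

Let $\mathcal F:L^2(q_A)\to L^2(\mu')$ be the integral operator of $F$. For any $e$ and $\varphi$, completing the square gives
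$$2\langle e,\mathcal F\varphi\rangle-\|\mathcal F\varphi\|^2-\|\varphi\|^2/t\le\big\langle e,\ t\mathcal{FF}^*(1+t\mathcal{FF}^*)^{-1}e\big\rangle.$$
For each $\pi$ with $\mu_\pi>0$, apply this to
$$e_\pi=\mathbf 1_{X_\pi}/\sqrt{\mu_\pi},\qquad\varphi_\pi=\epsilon m'\sqrt{\mu_\pi}\,f_\pi.$$
The $e_\pi$ are orthonormal. So the right-hand sides sum to at most the operator trace, which is at most $\mathcal N_t(F)$ by (2) and (N1).

On the left, (7) and $m'\mu_\pi\le1$ give
$$\sum_\pi\langle e_\pi,\mathcal F\varphi_\pi\rangle\ge c\epsilon\Sigma,\qquad\sum_\pi\|\varphi_\pi\|^2/t\le C\epsilon^2\Sigma,$$
$$\sum_\pi\|\mathcal F\varphi_\pi\|^2\le\epsilon^2m'\int\sum_\pi G_\pi^2\,d\mu'\le C\epsilon^2\Sigma.$$
A small constant $\epsilon$ yields $\mathcal N_t(F)\ge c\Sigma$. Together with Step 3, this proves the lemma. ∎

The function $F$ of Lemma 1 satisfies the hypotheses of Lemma 5. The third one holds because $A(B_2)\subset\mathbb W$ bounds the linear part of $A$. Moreover, $\mathcal N_t(F)\le CN(t)$ by (N3). Using (3) and $N(t)\ge c$, we obtain $R(t)\le CL^dN(t)$. This completes the proof of Theorem 1. ∎

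#### A.2.6 Proof of Theorem 2

The first inequality follows from (1) and Theorem 1. For the second, we show that the last non-trivial boundary of a sample determines its earlier ones. Write $\rho_l(x,x')=q(H_l(x)\triangle H_l(x'))$.

**Lemma 6.** *Let $q$ be log-concave, with variances at least $\sigma^2$. If $0<\delta\le q(H_l(x))\le1-\delta$, then for every $x'$,*
$$|k_l(x)-k_l(x')|\le\frac{C\rho_l(x,x')}{\sigma\delta^2}.$$

*Proof.* Put $k=k_l(x)$, $k'=k_l(x')$ and $\epsilon=\rho_l(x,x')/\delta$. Since $k$, $k'$ and $\sigma$ are bounded, we may assume that $\epsilon$ is below a small constant.

Take $A$ from Lemma 3(a) for the small side of $H_l(x)$. The ellipsoid $A(B_2)\subset\mathbb W$ has mass at least $c\delta$. By the slab bound after (F2), it contains a Euclidean ball of radius $c\sigma\delta$.

In the coordinates $A$, the first boundary passes through the origin, and the two half-spaces differ within $B_2$ by volume at most $C\epsilon$. Their unit normals and offsets therefore differ by at most $C\epsilon$. So for some $\lambda>0$, the affine function
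$$w\mapsto(\langle w,k\rangle-\vartheta)-\lambda(\langle w,k'\rangle-\vartheta)$$
is bounded by $C\epsilon$ on $A(B_2)$. Its gradient $k-\lambda k'$ and its value $(\lambda-1)\vartheta$ at $w=0$ are then bounded by $C\epsilon/(\sigma\delta)$. The same bound follows for $k-k'$. ∎

Let $nm\le t$. Put $\delta=t^{-2}$ and $\delta'=c_0\sigma^2\delta^3$, with a small constant $c_0$. Let $l(x)$ be the largest $l\ge0$ with $q(H_l(x))\le1-\delta$. The *type* of $x$ records its chamber, the index $l(x)$, and whether $q(H_{l(x)}(x))<\delta$. There are at most $C$ types.

We claim that for $x,x'$ of the same type, with $l=l(x)$,
$$\rho_l(x,x')\le\delta'\quad\Longrightarrow\quad\rho_{l'}(x,x')\le2\delta\ \text{ for all }l'.\tag{8}$$
For $l'>l$, both half-spaces have mass above $1-\delta$. For $l'\le l$ and $q(H_l(x))<\delta$, both have mass below $\delta$.

In the remaining case, Lemma 6 gives $|k_l(x)-k_l(x')|\le Cc_0\sigma\delta$. Since $\kappa$ is bi-Lipschitz on $[0,T]$, the gaps $x_{(l+1)}-x_{(j)}$, $j\le l$, agree to the same order for the two samples. Hence so do the vectors $k_{l'}$ for $l'\le l$.

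Within $\mathbb W$, the symmetric difference therefore lies in the slab $|\langle w,k_{l'}(x)\rangle-\vartheta|\le Cc_0\sigma\delta$. If this slab meets $\mathbb W$ and $c_0$ is small, then $|k_{l'}(x)|\ge c$. Its mass is then at most $Cc_0\delta\le\delta$, which proves (8).

Now draw $m$ samples, a network of $n$ neurons, and a second network of $n'=\lceil2L/\delta'\rceil$ neurons. Group the samples by their type and by their $l(x)$-th snapshot in the second network. The expected number of groups is at most $Cr(n',m)$.

Call a pair of samples *bad* if it lies in one group but in two causal pieces of the first network. Consider a pair of the same type.

- If $\rho_l>\delta'$, it shares its snapshot with probability at most $e^{-n'\delta'}\le m^{-2}$.
- If $\rho_l\le\delta'$, then by (8) it lies in two pieces with probability at most $2dn\delta\le2d/m^2$.

So the expected number of bad pairs is at most $2d$. The number of pieces is at most the number of groups plus the number of bad pairs. Hence $p(n,m)\le Cr(n',m)$.

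Finally, $n'm\le Ct'$. Theorem 1 and (N1) give
$$P(t)\le CR(Ct')\le C(\ln t')^dN(t').\qquad∎$$

#### A.2.7 Proof of Proposition 2

Fix $\bar w\in[w_-,w_+)$ with $\bar w\kappa(T)>\vartheta$, and let $q$ be uniform on $[\bar w,\bar w+\epsilon]^d$. Consider the $g$ grid values $\bar w+\epsilon i/(g+1)$, $1\le i\le g$.

For every sequence $b_1>\dots>b_{d-1}$ of grid values, define a sample by $x_1=0$ and
$$b_l\,\kappa(x_{l+1})+\bar w\sum_{j=2}^l\kappa(x_{l+1}-x_j)=\vartheta,\qquad1\le l<d.$$
For $l\ge2$, the left-hand side evaluated at $x_{l+1}=x_l$ falls short of $\vartheta$ by $(b_{l-1}-b_l)\kappa(x_l)$. At $x_{l+1}=T$ it exceeds $\vartheta$. Thus $c\le x_2<\dots<x_d<T$ and $x_d-x_2=O(\epsilon)$. On the support of $q$, it follows that
$$\langle w,k_l(x)\rangle-\vartheta=(w_1-b_l)\kappa(x_{l+1})+O(\epsilon^2).$$
So $H_l(x)$ differs from $\{w_1\ge b_l\}$ by mass $O(\epsilon)$, while $H_d(x)$ has full mass.

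Let $\mu$ be uniform on these $M=\binom g{d-1}$ samples. For fixed $n$ and $m$, with probability tending to one as $\epsilon\to0$, every snapshot is empty, full, or cut out by a grid value. Hence $R(t_1)\le g+3$ for small $\epsilon$, and Theorem 1 gives the bound on $N(t_1)$.

With $n=g^2$ neurons and $g$ large, the first weights meet every gap of the grid with probability at least $\frac34$. For small $\epsilon$, all $M$ samples therefore lie in different pieces with probability at least $\frac12$. Thus $p(g^2,M)\ge M/4$. Since $g^2M\le g^{d+1}$, the bound on $P$ follows. ∎

#### A.2.8 Proof of Theorem 3

By Theorem 1, it suffices to show that $c_{q,\mu}t^{\ell/(\ell+1)}\le R(t)\le Ct^{\ell/(\ell+1)}$.

For $l>\ell$, the $l$-th snapshot is almost surely empty or full. For $l\le\ell$, within each chamber $H_l(x)$ is a half-space in $l$ fixed coordinates, and such half-spaces cut $n$ points in at most $Cn^l$ ways. Thus
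$$r(n,m)\le C\min(n^\ell,m)\le C(nm)^{\ell/(\ell+1)}.$$

For the lower bound, we may assume $\ell\ge1$ and let constants depend on $q$ and $\mu$. Choose a set $X'$ of positive measure in one chamber, on which the density of $\mu$ is bounded and $q(H_\ell(x))$ is bounded away from $0$ and $1$.

By Lemma 6, two inputs $x,x'\in X'$ share their $\ell$-th snapshot with probability at most $\exp(-cn|k_\ell(x)-k_\ell(x')|)$. Under $\mu|_{X'}$, the $\ell$ non-zero entries of $k_\ell$ have a bounded joint density, since $\kappa'\ge c$. So two independent samples both lie in $X'$ and share this snapshot with probability at most $Cn^{-\ell}$. It follows that
$$r(n,m)\ge m\mu(X')-Cm^2n^{-\ell}.$$
Take $n=\lfloor t^{1/(\ell+1)}\rfloor$ and $m=\lfloor c'n^\ell\rfloor$, with $c'$ small. This proves the bound for large $t$, and $R\ge1$ covers the remaining values. ∎

#### A.2.9 Proof of Theorem 4

Here $\Phi(x,w)=x\,\mathbf 1_{H(x)}(w)$ with $H(x)=\{w:\langle w,x\rangle\ge0\}$, and $p=r_H$. The factor $x$ is bounded and has rank at most $d$. So (N3) and Lemma 2 give $N(t)\le CL^2P(t)$, and $P\ge1$ gives the stated upper bound.

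The last coordinate of $\Phi$ is $F=\mathbf 1_H$, so $\mathcal N_t(F)\le N(t)$. Lemma 5 applies with $J=1$ and $a_1=1$, whether or not $q$ has bounded support. It gives $P(t)\le CL^d(1+N(t))$. ∎
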